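# Time-varying ADMM parameters for distributed averaging: Worst-case optimal schedules and matching lower bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast ADMM can compute a network average when its step-size and relaxation parameter change between iterations. We adopt the scaling assumption of Ghadimi, Teixeira, Rabbat and Johansson, consider schedules fixed in advance, and take the worst case over networks whose non-unit eigenvalues lie in an interval $[a,b]$. If $a+b\le0$, an explicit schedule with relaxation in $(0,2]$ attains the Chebyshev convergence factor, and no schedule does better. When $a+b<0$, it beats every constant choice. If $a+b>0$, the Chebyshev factor is attainable when the relaxation may exceed 2, and unattainable otherwise. For $a+b>0$ we also find the exact optimal factor among schedules with relaxation in $(0,2]$ and normalized step-size at least one. In that class the known constant parameters remain optimal if $a\le0$ and are beaten if $a>0$.**

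## I. Introduction

Agreement on an average through local messages is a basic step in networked estimation, control and optimization [1]. One way to obtain fast averaging algorithms is to write the task as a constrained least-squares problem and apply the alternating direction method of multipliers (ADMM) [2], [3]. The speed then depends on a step-size $\rho$ and a relaxation parameter $\alpha$.

Ghadimi, Teixeira, Rabbat and Johansson [4, Theorem 1] tuned constant values of $\rho$ and $\alpha\in(0,2]$ from the extreme non-unit eigenvalues $a$ and $b$ of a matrix pencil attached to the network. Teixeira et al. [5] give the proofs, for a wider class of quadratic problems. The rule is optimal among constant choices when $a+b>0$ (their case C1). In their cases C2 and C3, where $a+b\le0$, optimality is shown only over a restricted range of $\alpha$. França and Bento [6] point out this gap and tune constant parameters for a different formulation.

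Variable parameters are a classical means of acceleration. Step-sizes taken from Chebyshev zeros optimize Richardson's iteration [7] and linear consensus protocols [8]. The same asymptotic factor is reached with node memory [9], and cyclic step-sizes can exploit a gap in the spectrum [10]. Chebyshev acceleration has also been studied for alternating projections [11]. For splitting methods, variable parameters go back to Peaceman and Rachford [12], whose analysis uses commuting operators. Work on variable ADMM parameters, such as [13], [14], provides convergence guarantees. We know of no earlier determination of the best factor that ADMM schedules can reach in averaging. One difficulty is that ADMM acts on each eigenvector through $2\times2$ matrices that do not commute when $\rho$ changes.

We treat this problem under the scaling assumption of [4], for predetermined schedules and in the worst case over spectra in $[a,b]$. We first show that two ADMM iterations can place two prescribed real zeros in the error polynomial, with $\alpha\le2$ whenever the zeros have nonpositive sum. This gives an optimal schedule in cases C2 and C3. In case C1 it gives an optimal schedule if $\alpha>2$ is permitted. We then prove lower bounds, specific to ADMM, that exceed the Chebyshev bound in case C1 when $\alpha\le2$. One of them is exact for normalized step-sizes of at least one, a range that contains every choice recommended in [4]. For case C1 with $\alpha\le2$ and arbitrary step-sizes, we obtain bounds and an asymptotic formula but not the exact optimum.

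Section II sets up the iterations. Section III states and proves the results, Section IV evaluates them on examples, and Section V lists open questions.

## II. Problem Formulation

### A. Agreement constraints

For a connected undirected graph with $n\ge2$ nodes, both formulations in [4] have the form

$$\underset{x,z}{\text{minimize}}\ \ \tfrac12x^\top Qx-q^\top x\qquad\text{subject to}\ \ Ex+Fz=0,\tag{1}$$

with $Q$ diagonal and positive definite. In the *edge-variable* formulation, each constraint is a positive multiple of $x_i-z_e=0$, where $i$ is an endpoint of the edge $e$. In the *node-variable* formulation, it is a positive multiple of $x_i-z_j=0$, where $j$ is $i$ or a neighbor of $i$.

In both cases $E$ and $F$ have full column rank, and $Ex$ lies in the range of $F$ exactly when $x$ is a multiple of $\mathbf 1$. The solution is therefore $x^\star=(\mathbf 1^\top q/\mathbf 1^\top Q\mathbf 1)\mathbf 1$. This is the desired average when $q$ holds the initial values and $\operatorname{tr}Q=n$.

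### B. Iterations with time-varying parameters

Starting from $z^0=0$ and $\mu^0=0$, ADMM computes

$$\begin{aligned}
x^{k+1}&=(Q+\rho_kE^\top E)^{-1}\big(q-E^\top\mu^k-\rho_kE^\top Fz^k\big),\\
\gamma^{k+1}&=\alpha_kEx^{k+1}-(1-\alpha_k)Fz^k,\\
z^{k+1}&=-(F^\top F)^{-1}F^\top\big(\gamma^{k+1}+\mu^k/\rho_k\big),\\
\mu^{k+1}&=\mu^k+\rho_k\big(\gamma^{k+1}+Fz^{k+1}\big).
\end{aligned}\tag{2}$$

For constant parameters, these are the iterations of [4] with scaled multiplier $\mu^k/\rho$. Varying the parameters requires no extra messages or state variables, apart from an iteration counter.

## III. Analysis of ADMM-based averaging with parameter schedules

We keep the standing assumption of [4]. It can be met by a local choice of the constraint weights [4, Lemma 1].

*Assumption 1:* $E^\top E=\kappa Q$ for some $\kappa>0$.

Call $r_k=\kappa\rho_k$ the normalized step-size and $(r_k,\alpha_k)_{k\ge0}$ a *schedule*. Let $\Pi$ be the orthogonal projector onto the range of $F$, and set
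$$P=(E^\top E)^{-1}E^\top(2\Pi-I)E.$$
This matrix is self-adjoint for the inner product $x^\top Qy$. Its eigenvalues $-1\le\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n=1$ are those of the pencil in [4], and $P\mathbf 1=\mathbf 1$.

*Lemma 1:* Under Assumption 1, $x^{k+1}=p_k(P)Q^{-1}q$. Here $p_k$ is the polynomial of degree at most $k$ defined by $s_0=0$, $t_0=1$ and

$$\begin{aligned}
p_k&=\frac{t_k+r_ks_k}{1+r_k},\\
s_{k+1}&=(1-\alpha_k)s_k+\alpha_k\tfrac{1+\lambda}{2}\,p_k,\\
t_{k+1}&=t_k-r_k\alpha_k\tfrac{1-\lambda}{2}\,p_k.
\end{aligned}\tag{3}$$

*Proof:* The last two lines of (2) give $\Pi\mu^k=0$ for all $k$. Hence
$$-Fz^{k+1}=\alpha_k\Pi Ex^{k+1}-(1-\alpha_k)Fz^k,\qquad \mu^{k+1}=\mu^k+\rho_k\alpha_k(I-\Pi)Ex^{k+1}.$$
The vectors $x^{k+1}$, $-(E^\top E)^{-1}E^\top Fz^k$ and $Q^{-1}(q-E^\top\mu^k)$ therefore obey the recursion for $p_k$, $s_k$ and $t_k$, with $P$ in place of $\lambda$. ∎

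Fix $-1\le a<b<1$ and define
$$\varepsilon_k=\max\Big\{|p_k(1)-1|,\ \max_{a\le\lambda\le b}|p_k(\lambda)|\Big\}.$$
On every network with $\lambda_1,\dots,\lambda_{n-1}\in[a,b]$, Lemma 1 gives $\|x^{k+1}-x^\star\|_Q\le\varepsilon_k\|Q^{-1}q\|_Q$.

No smaller constant works for all these networks. Indeed, two nodes in the node-variable formulation, with cross weight $w\in(0,\frac12]$ and self-weight $1-w$, have the non-unit eigenvalue $2(1-2w)^2-1$. This value ranges over $[-1,1)$.

The *convergence factor* of a schedule is $\limsup_k\varepsilon_k^{1/k}$. We consider three nested classes of schedules:

- $\mathcal S_\infty$: $r_k>0$ and $\alpha_k>0$ for all $k$;
- $\mathcal S_2$: in addition, $\alpha_k\le2$;
- $\mathcal S_2^+$: in addition, $\alpha_k\le2$ and $r_k\ge1$.

Let $\phi_\infty\le\phi_2\le\phi_2^+$ be the infima of the convergence factor over these classes. With $a_+=\max\{a,0\}$, put

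$$\Gamma(a,b)=\frac{\sqrt{1-a}-\sqrt{1-b}}{\sqrt{1-a}+\sqrt{1-b}},\qquad \Psi(a,b)=\sqrt{\Gamma(a_+^2,b^2)}\quad(b>0).$$

The Chebyshev factor $\Gamma$ satisfies $\frac12(\Gamma+\Gamma^{-1})=\frac{2-a-b}{b-a}$.

**Theorem 1:** Let Assumption 1 hold and let $-1\le a<b<1$.

**T1:** If $a+b\le0$, then $\phi_\infty=\phi_2=\phi_2^+=\Gamma(a,b)$.

**T2:** If $a+b>0$, then $\phi_2^+=\Psi(a,b)$ and $\phi_\infty=\Gamma(a,b)$.

Moreover, for each class whose optimal factor $\phi$ is given in T1 or T2:

1. every schedule in the class has $\varepsilon_k\ge\frac12\phi^k$ for all $k\ge1$;
2. for each odd $k$, an explicit schedule in the class has $\varepsilon_k\le2\phi^{k-1}$;
3. a single explicit schedule in the class has $\varepsilon_k\le Ck^2\phi^k$ for all $k\ge1$, where $C$ depends only on $a$ and $b$.

The next theorem concerns the one combination not covered above. It shows that both restrictions defining $\mathcal S_2^+$ affect the answer.

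**Theorem 2:** Let Assumption 1 hold, let $-1\le a<b<1$, and suppose $a+b>0$. Then
$$\Gamma(a,b)<\phi_2(a,b)\le\Psi(a,b),\qquad \lim_{\epsilon\downarrow0}\frac{\phi_2(\epsilon a,\epsilon b)}{\Gamma(\epsilon a,\epsilon b)}=1.$$

To compare with constant parameters, recall their convergence factor $|\phi_{2n-1}|$ from [4]. It is the largest eigenvalue modulus of the iteration matrix after one unit eigenvalue is removed.

**Proposition 1:** Let Assumption 1 hold, let $a=\lambda_1<b=\lambda_{n-1}$, and suppose $a+b\ne0$. Every constant choice $\rho>0$, $\alpha>0$ has $|\phi_{2n-1}|>\Gamma(a,b)$.

We make four observations before the proofs.

(1) Case T1 covers C2 and C3 of [4]. The optimal schedule stays in the usual range $\alpha_k\le2$. By Proposition 1, it strictly improves on all constant parameters unless $a=-b$.

(2) If $-b<a\le0$, then $\Psi=b/(1+\sqrt{1-b^2})$. This is the factor of the constant rule $r=1/\sqrt{1-b^2}$, $\alpha=2$ in case C1 of [4]. That rule is thus optimal among all schedules in $\mathcal S_2^+$. If $a>0$, then $\Psi$ is strictly smaller than the C1 factor.

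(3) For $a+b>0$, the ratio $\Psi/\Gamma$ at $(\epsilon a,\epsilon b)$ tends to $2\sqrt{b^2-a_+^2}/(b-a)>1$ as $\epsilon\downarrow0$. By Theorem 2, step-sizes below $1/\kappa$ therefore give a strict gain on sufficiently well-connected networks.

(4) The lower bounds concern schedules that know only $[a,b]$. If the whole spectrum is known and has $d$ distinct non-unit values, Lemma 2 below gives a schedule in $\mathcal S_2^+$ with $x^{2d+2}=x^\star$. After one step $(1,2)$, it applies the lemma with zeros $\pm\lambda_i$ for each of these values. This also covers the case $a=b$.

### A. Construction of the schedules

Write $\ell=(1-\lambda)/2$, and call the state *balanced* if $s_k=t_k$. By (3), the step $(r,\alpha)=(1,2)$ balances any state:
$$s_{k+1}=t_{k+1}=(1-\ell)t_k-\ell s_k.\tag{4}$$
From a balanced state $s_k=t_k=s$, an arbitrary step $(r,\alpha)$ gives $p_k=s$ and
$$s_{k+1}=(1-\alpha\ell)s,\qquad t_{k+1}=(1-r\alpha\ell)s.\tag{5}$$

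*Lemma 2:* Let $-1\le\xi'\le\xi<1$ and $s_k=t_k=s$. Choose the next two pairs $(r,\alpha)$ as

$$\begin{cases}\Big(1,\dfrac2{1-\xi}\Big),\ \Big(1,\dfrac2{1-\xi'}\Big)&\text{if }\xi\le0,\\[3mm]
\Big(\dfrac{1-\xi\xi'}{1+\xi\xi'},\dfrac{2(1+\xi\xi')}{(1-\xi)(1-\xi')}\Big),\ (1,2)&\text{if }\xi>0.\end{cases}\tag{6}$$

Then
$$s_{k+2}=t_{k+2}=\frac{(\lambda-\xi)(\lambda-\xi')}{(1-\xi)(1-\xi')}\,s.$$
All parameters are positive. If $\xi+\xi'\le0$, they satisfy $r\ge1$ and $\alpha\le2$.

*Proof:* Note that $1-\frac{2\ell}{1-\xi}=\frac{\lambda-\xi}{1-\xi}$. The case $\xi\le0$ then follows from (5).

If $\xi>0$, then $|\xi\xi'|<1$, so the parameters are positive. By (5) and (4), the two steps multiply $s$ by
$$1-(2+r\alpha)\ell+\alpha(1+r)\ell^2,$$
where $(r,\alpha)$ is the first pair. For that pair,
$$2+r\alpha=\frac2{1-\xi}+\frac2{1-\xi'},\qquad \alpha(1+r)=\frac4{(1-\xi)(1-\xi')},$$
which gives the stated product. Finally,
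$$\alpha=2+\frac{2(\xi+\xi')}{(1-\xi)(1-\xi')}.$$
If $\xi+\xi'\le0$, then $\alpha\le2$. Also $\xi'<0<\xi$, so $r>1$. ∎

*Proof of items 2 and 3 of Theorem 1:* Choose a center $\lambda_c$ and an interval $[\zeta_-,\zeta_+]$ according to the target factor:

| Target $\phi$ | $\lambda_c$ | $[\zeta_-,\zeta_+]$ |
|---|---|---|
| $\Gamma(a,b)$ | $(a+b)/2$ | $[0,(b-a)^2/4]$ |
| $\Psi(a,b)$ | $0$ | $[a_+^2,b^2]$ |

Given $y_0,y_1,\ldots\in[-1,1]$, start with the step $(1,2)$. Then apply (6) for $j=0,1,\dots$ with
$$\xi_j,\xi_j'=\lambda_c\pm\sqrt{\tfrac12(\zeta_++\zeta_-)+\tfrac12(\zeta_+-\zeta_-)y_j}.\tag{7}$$
These numbers lie in $[-1,b]$ and have sum $2\lambda_c$. The schedule is thus in $\mathcal S_\infty$, and it is in $\mathcal S_2^+$ whenever $\lambda_c\le0$, as required.

Put
$$Y(\lambda)=\frac{2(\lambda-\lambda_c)^2-\zeta_+-\zeta_-}{\zeta_+-\zeta_-}.$$
For both rows of the table, $Y([a,b])\subseteq[-1,1]$ and $Y(1)=\frac12(\phi^2+\phi^{-2})$. By (4) and Lemma 2,
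$$p_{2m+1}(\lambda)=\frac{1+\lambda}2\prod_{j<m}\frac{Y(\lambda)-y_j}{Y(1)-y_j}.\tag{8}$$
Moreover, $p_k(1)=1$ for all $k\ge1$.

For item 2, take $y_0,\dots,y_{m-1}$ to be the zeros of the Chebyshev polynomial $T_m$. Then $\varepsilon_{2m+1}\le1/T_m(Y(1))\le2\phi^{2m}$.

For item 3 we use a binary ordering, in the spirit of Lebedev and Finogenov [15]. Write $j=\sum_ij_i2^i$ with $j_i\in\{0,1\}$, and set
$$v_j=\sum_ij_i2^{-i-1},\qquad y_j=\cos2\pi v_j.$$
The binary expansion of $m\ge1$ splits $\{0,\dots,m-1\}$ into at most $1+\log_2m$ blocks $\{j^*,\dots,j^*+N-1\}$. Their lengths $N$ are distinct powers of two, and $N$ divides $j^*$. On such a block, $v_j$ runs through $v_{j^*}+i/N$ for $0\le i<N$. Hence
$$\prod_{j\in\text{block}}(y-y_j)=2^{1-N}\big(T_N(y)-\cos2\pi Nv_{j^*}\big).$$
On $[a,b]$, the block contributes to (8) a factor of modulus at most
$$\frac2{T_N(Y(1))-1}=\frac{4\phi^{2N}}{(1-\phi^{2N})^2}.$$
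Multiplying over the blocks gives
$$\varepsilon_{2m+1}\le4m^2\phi^{2m}\prod_{i\ge1}\big(1-\phi^{2^i}\big)^{-2},$$
and the infinite product converges.

In (6), both $\alpha$ and $r\alpha$ are at most $2+4/(1-b)^2$. Since $p_{2m+2}$ is a convex combination of $s_{2m+2}$ and $t_{2m+2}$, (5) bounds $\varepsilon_{2m+2}$ by a fixed multiple of $\varepsilon_{2m+1}$. Item 3 follows. ∎

### B. Lower bounds

The following coordinates expose the role of the conditions $\alpha_k\le2$ and $r_k\ge1$. Define
$$\begin{aligned}
\nu_k&=\frac{2(1+r_k)}{\alpha_k},&\delta_k&=(1+r_k)\Big(\frac2{\alpha_k}-1\Big),\\
w_k&=\delta_k+r_k\lambda,&c_k&=1+r_k^2(\lambda^2-1).
\end{aligned}$$
Substituting $s_k=(1+\lambda)f_k$ and $t_k=f_k+g_k$ turns (3) into

$$\nu_k\begin{bmatrix}f_{k+1}\\g_{k+1}\end{bmatrix}=\begin{bmatrix}w_k&1\\c_k&w_k\end{bmatrix}\begin{bmatrix}f_k\\g_k\end{bmatrix},\qquad p_k=\frac{(1+r_k+r_k\lambda)f_k+g_k}{1+r_k},\tag{9}$$

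with $f_0=0$ and $g_0=1$. For schedules in $\mathcal S_2$ we have $\delta_k\ge0$. It follows that $f_k$, $g_k$ and $p_k$ are positive on $[1,\infty)$ for $k\ge1$.

Let $\Omega=\{\lambda:\operatorname{Re}\lambda>0,\ \operatorname{Im}\lambda>0\}$, and let $\operatorname{Arg}$ be the principal argument. We use repeatedly that the argument of a sum of two numbers in the open upper half-plane lies between their arguments.

*Lemma 3:* For a schedule in $\mathcal S_2^+$ and $k\ge1$, the polynomial $p_k$ has no zeros in $\Omega$. The continuous branch of $\arg p_k$ that vanishes on $[1,\infty)$ satisfies $0\le\arg p_k\le k\pi/2$ in $\Omega$.

*Proof:* Fix $\lambda\in\Omega$, and drop the index $k$ from the parameters.

We first show by induction that $f_k\neq0$ and that $h_k=g_k/f_k$ has positive imaginary part. This holds for $k=1$, where $f_1=1/\nu_0$ and $h_1=w_0$. For the induction step, let $\hat h=w+h_k$ and $\eta=\operatorname{Im}w>0$. Then $\operatorname{Im}\hat h>\eta$, so $f_{k+1}=\hat hf_k/\nu\ne0$. By (9),
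$$h_{k+1}=w-\frac{\Delta}{\hat h},\qquad\Delta=w^2-c=\delta^2+2\delta r\lambda+r^2-1.$$
We have $\operatorname{Im}\Delta=2\delta\eta$. Since $\delta\ge0$ and $r\ge1$, we also have $\operatorname{Re}\Delta\ge\delta^2$. Therefore
$$\operatorname{Im}\frac\Delta{\hat h}\le\eta\,\frac{2\delta\operatorname{Re}\hat h-\delta^2}{|\hat h|^2}\le\eta\,\frac{(\operatorname{Re}\hat h)^2}{|\hat h|^2}<\eta,$$
and $\operatorname{Im}h_{k+1}>0$.

Next define
$$\theta_k=\sum_{j=1}^{k-1}\operatorname{Arg}(w_j+h_j),\qquad\theta_k'=\theta_k+\operatorname{Arg}h_k.$$
These are nonnegative continuous arguments of $f_k$ and $g_k$. We claim that
$$\theta_k\le(k-1)\frac\pi2,\qquad\theta_k'\le k\frac\pi2.\tag{10}$$
This is clear for $k=1$. Assume it holds for $k$. Since $\operatorname{Arg}w<\pi/2$,
$$\theta_{k+1}\le\max\{\theta_k+\pi/2,\ \theta_k'\}\le k\pi/2.$$

For the second inequality, $\delta\ge0$ and $r\ge1$ give
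$$0<\operatorname{Arg}w\le\operatorname{Arg}\lambda<2\operatorname{Arg}\lambda\le\operatorname{Arg}c<\pi.$$
So $c/w$ lies in the open upper half-plane. Now $\hat h\,h_{k+1}=w(c/w+h_k)$. On each side, the sum of the two principal arguments lies in $(0,2\pi)$, so the two sums are equal. Hence
$$\operatorname{Arg}\hat h+\operatorname{Arg}h_{k+1}\le\max\{\operatorname{Arg}c,\ \operatorname{Arg}w+\operatorname{Arg}h_k\}.$$
It follows that $\theta_{k+1}'\le\max\{\theta_k+\pi,\ \theta_k'+\pi/2\}\le(k+1)\pi/2$, which proves (10).

Finally, $(1+r)p_k=f_k(1+r+r\lambda+h_k)$ is nonzero. Its argument $\theta_k+\operatorname{Arg}(1+r+r\lambda+h_k)$ lies between $0$ and $\max\{\theta_k+\pi/2,\theta_k'\}\le k\pi/2$. All the principal arguments used tend to zero as $\lambda$ approaches a point of $[1,\infty)$, so this is the stated branch. ∎

The next lemma converts the bound on the argument into a bound on the modulus. Its proof uses the classical Keldysh–Sedov kernel for mixed boundary value problems.

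*Lemma 4:* Let $p$ be a polynomial that is positive on $[1,\infty)$ and has the properties stated for $p_k$ in Lemma 3. For $0\le A<b<1$,
$$p(1)\le\Gamma(A^2,b^2)^{-k/2}\max_{[A,b]}|p|.$$

*Proof:* Let $K=\max_{[A,b]}|p|$. The map $\zeta=\lambda^2$ takes $\Omega$ onto the upper half-plane. There, define
$$S(\zeta)=\sqrt{\zeta-A^2}\,\sqrt{\zeta-b^2},\qquad\Phi(\zeta)=\frac{2\zeta-A^2-b^2+2S(\zeta)}{b^2-A^2},$$
with principal square roots. The function $\Phi$ maps the upper half-plane onto its part outside the closed unit disk. Its argument is $\pi$ on $(-\infty,A^2)$ and $0$ on $(b^2,\infty)$. Also, $|\Phi|=1$ on $[A^2,b^2]$ and $\Phi(1)=1/\Gamma(A^2,b^2)$.

Set
$$L(\zeta)=\log\frac{p(\sqrt\zeta)}K-\frac k2\log\Phi(\zeta),\qquad H(\zeta)=\frac{L(\zeta)}{(\zeta-1)S(\zeta)}.$$
Except at finitely many points, the boundary values satisfy:

| Interval | $S$ | $L$ | Consequence |
|---|---|---|---|
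| $(-\infty,A^2)$ | negative | $\operatorname{Im}L\le0$ | $\operatorname{Im}H\le0$ |
| $(A^2,b^2)$ | positive multiple of $i$ | $\operatorname{Re}L\le0$ | $\operatorname{Im}H\le0$ |
| $(b^2,1)$ | positive | $\operatorname{Im}L\ge0$ | $\operatorname{Im}H\le0$ |
| $(1,\infty)$ | positive | $\operatorname{Im}L=0$ | $\operatorname{Im}H=0$ |

The function $H$ is analytic in the upper half-plane, is $O(|\zeta|^{-2}\log|\zeta|)$ at infinity, and has at most a simple pole at $1$. Near each of its finitely many other boundary singularities $\zeta_0$, it is $O\big(|\zeta-\zeta_0|^{-1/2}\,\big|\log|\zeta-\zeta_0|\big|\big)$. Cauchy's theorem, with small semicircular indentations, gives
$$\text{p.v.}\int_{-\infty}^\infty H(\zeta)\,d\zeta=i\pi\frac{L(1)}{S(1)}.$$
Since $L(1)$ is real and $S(1)>0$, taking imaginary parts yields $L(1)\le0$. This is the claim. ∎

*Proof of item 1 of Theorem 1:* By Chebyshev's inequality, a real polynomial $p$ of degree at most $k$ satisfies
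$$|p(1)|\le T_k\Big(\frac{2-a-b}{b-a}\Big)\max_{[a,b]}|p|\le\Gamma^{-k}\max_{[a,b]}|p|.$$
This applies to every schedule. For schedules in $\mathcal S_2^+$ with $a+b>0$, Lemmas 3 and 4 with $A=a_+$ give $p_k(1)\le\Psi^{-k}\max_{[a,b]}|p_k|$.

In either case, $1-\varepsilon_k\le p_k(1)\le\phi^{-k}\varepsilon_k$, so $\varepsilon_k\ge\frac12\phi^k$. Items 1 and 3 together prove T1 and T2. ∎

### C. Arbitrary step-sizes with relaxation at most two

*Proof of Theorem 2:* The inequality $\phi_2\le\Psi$ follows from Theorem 1.

*The strict lower bound.* For a schedule in $\mathcal S_2$ and $x\ge1$, we have $|w_k(-x)|\le w_k(x)$ and $c_k(-x)=c_k(x)\ge1$. Induction in (9) gives
$$|p_k(-x)|\le p_k(x),\qquad x\ge1.\tag{11}$$

Let $G$ be the Green function of the complement of $[a,b]$ with pole at infinity. At real points outside $[a,b]$, it equals $\operatorname{arcosh}\big(|2\lambda-a-b|/(b-a)\big)$. In particular, $e^{-G(1)}=\Gamma$. Since $a+b>0$, we have $a>-1$ and
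$$\eta=\min_{1\le x\le2}\big(G(-x)-G(x)\big)>0.$$

Put $K=\max_{[a,b]}|p_k|$ and $V=\frac1k\log(|p_k|/K)-G$. By Bernstein's lemma [16], $V$ is subharmonic and nonpositive on the Riemann sphere minus $[a,b]$. By (11), $V\le-\eta$ on $J=[-2,-1]$.

Let $\omega>0$ be the harmonic measure of $J$ at the point $1$ in the complement of $[a,b]\cup J$. The two-constants theorem [16] states that a nonpositive subharmonic function bounded by $-\eta$ on $J$ is at most $-\eta\omega$ at that point. Hence
$$1-\varepsilon_k\le p_k(1)\le(\Gamma e^{\eta\omega})^{-k}\varepsilon_k.$$
Neither $\eta$ nor $\omega$ depends on the schedule or on $k$. Thus $\phi_2\ge\min\{1,\Gamma e^{\eta\omega}\}>\Gamma$.

*The limit.* Let $u_k=g_k-\lambda f_k$, which vanishes exactly when the state is balanced. From (9),

$$\begin{aligned}\nu f_{k+1}&=\big(\delta+(1+r)\lambda\big)f_k+u_k,\\ \nu u_{k+1}&=(r^2-1)(\lambda^2-1)f_k+\big(\delta+(r-1)\lambda\big)u_k,\end{aligned}\tag{12}$$

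where $\nu=1+r+\delta$.

Fix $N\ge2$, $d>0$ and real numbers $e_1,\dots,e_{N-1}$, and put $e_N=0$. Consider a block of $N$ steps with
$$r_j^2=1+\epsilon^2e_j,\qquad\delta_1=\epsilon d,\qquad\delta_2=\dots=\delta_N=0.$$
For small $\epsilon$, these steps are allowed in $\mathcal S_2$. The last one is $(1,2)$, so the block ends in a balanced state.

Write $\lambda=\epsilon X/2$, and start from a balanced state with first coordinate $f$. Induction in (12) shows that after $j$ steps the two coordinates are
$$f\,(\epsilon/2)^j\big(R_j+O(\epsilon)\big)\quad\text{and}\quad f\,\epsilon(\epsilon/2)^j\big(-e_jR_{j-1}+O(\epsilon)\big),$$
uniformly for bounded $X$. Here
$$R_0=1,\qquad R_1=X+d,\qquad R_{j+1}=XR_j-e_jR_{j-1}.$$
Repeating the block after an initial step $(1,2)$ therefore gives
$$\limsup_{\epsilon\downarrow0}\frac{\phi_2(\epsilon a,\epsilon b)}\epsilon\le\frac12\max_{[2a,2b]}|R_N|^{1/N}.\tag{13}$$

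We claim that the polynomials $R_N$ are dense among real monic polynomials of degree $N$ whose $X^{N-1}$ coefficient is positive. This follows from Routh's scheme [17]. The polynomial $R_N$ is a tridiagonal determinant, and expansion along its first row gives $R_N=U_N+dU_{N-1}$, where
$$U_0=1,\qquad U_1=X,\qquad U_j=XU_{j-1}-e_{N-j+1}U_{j-2}.$$
Each $U_j$ is monic and has the parity of $j$.

Given a target polynomial, its even and odd parts determine $d$, $U_N$ and $U_{N-1}$. Running the recursion backwards then determines $e_1,e_2,\dots$, provided none of them vanishes. These numbers are rational functions of the target's coefficients. None is identically zero, since the procedure succeeds for the polynomial built from $d=e_1=\dots=e_{N-1}=1$. The claim follows.

Now take as target $X+2Nb$ times the monic Chebyshev polynomial of degree $N-1$ for $[2a,2b]$. Its zeros have negative sum, so its $X^{N-1}$ coefficient is positive. Its maximum modulus on $[2a,2b]$ is at most
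$$4(N+1)b\Big(\frac{b-a}2\Big)^{N-1}.$$
By density, and letting $N\to\infty$, the left side of (13) is at most $(b-a)/4$. Since $\phi_2\ge\Gamma$ and $\Gamma(\epsilon a,\epsilon b)/\epsilon\to(b-a)/4$, the limit follows. ∎

### D. Comparison with constant parameters

*Proof of Proposition 1:* Let $\beta=r/(1+r)$. For constant parameters, the recursion (3) has characteristic polynomial $\chi_\lambda(X)=X^2-B(\lambda)X+D(\lambda)$, where
$$B(\lambda)=2-\alpha+\alpha\beta\lambda,\qquad D(\lambda)=1-\alpha+\tfrac12\alpha^2\beta+\alpha\beta\big(1-\tfrac\alpha2\big)\lambda.$$
The roots of $\chi_{\lambda_i}$ are the eigenvalues of the iteration matrix of [4]; see [5, Theorem 2 of the preprint]. Also, $\chi_1(1)=0$.

Put $\sigma=\frac{1-a}{b-a}$ and $\tau=\frac{1-b}{b-a}$. Then
$$\sigma-\tau=1,\qquad\sigma b-\tau a=1,\qquad 2(\sigma+\tau)\Gamma=1+\Gamma^2.$$
Because $B$ and $D$ are affine, direct expansion gives
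$$\begin{aligned}0=\Gamma\chi_1(1)={}&\sigma\chi_b(\Gamma)+\tau\chi_a(-\Gamma)\\&+\sigma(1-\Gamma)\big(\Gamma^2-D(b)\big)+\tau(1+\Gamma)\big(\Gamma^2-D(a)\big).\end{aligned}$$

Suppose that all roots of $\chi_a$ and $\chi_b$ have modulus at most $\Gamma$. Then the four terms are nonnegative, so each is zero. This gives $D(a)=D(b)=\Gamma^2$, which forces $\alpha=2$. It also gives $B(b)=2\Gamma=-B(a)$. Since now $B(\lambda)=2\beta\lambda$, we obtain $a+b=0$, a contradiction. ∎

## IV. Numerical Examples

Table I evaluates the closed-form factors; no simulation is involved. The named graphs use the edge-variable formulation with equal weights, for which $P$ is the random-walk matrix. The constant-parameter column is computed from [5, Theorem 4 of the preprint].

**Table I.** Convergence factors for $[a,b]=[\lambda_1,\lambda_{n-1}]$.

| Network | $[a,b]$ | Case in [4] | Constant rule | $\phi_2^+$ | $\phi_\infty$ |
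|---|---|---|---|---|---|
| $K_{m,m}$, $m\ge2$ | $[-1,0]$ | C3 | 0.333 | 0.172 | 0.172 |
| Petersen graph | $[-2/3,1/3]$ | C2 | 0.329 | 0.225 | 0.225 |
| 3-cube | $[-1,1/3]$ | C2 | 0.414 | 0.268 | 0.268 |
| 6-cycle | $[-1,1/2]$ | C2 | 0.464 | 0.333 | 0.333 |
| Interval only | $[-0.2,0.8]$ | C1 | 0.500 | 0.500 | 0.420 |
| Interval only | $[0.5,0.8]$ | C1 | 0.500 | 0.426 | 0.225 |

The Petersen graph also illustrates Lemma 2. Its only non-unit eigenvalues are $1/3$ and $-2/3$. The three steps $(r,\alpha)=(1,2),\ (11/7,7/5),\ (1,2)$ therefore give $x^4=x^\star$.

The size of the gain depends on the regime. If $b\to1$ with $a+b\le0$, both $\Gamma$ and the factor of [4] equal $1-\sqrt{2(1-b)}+O(1-b)$. Theorem 1 then shows that no schedule improves the leading term. If $b\to1$ with $a>-1$ fixed, allowing $\alpha_k>2$ in every second iteration divides the asymptotic number of iterations per digit by $\sqrt{2/(1-a)}$, relative to the C1 rule. The factor $\Gamma$ is the one already known for Chebyshev consensus [8], [9]; the point here is when ADMM can reach it by parameter choice alone.

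## V. Conclusions and Future Work

Under Assumption 1, and in the worst case over spectra in $[a,b]$, we found the optimal convergence factor of predetermined ADMM schedules in two classes. For unrestricted positive parameters it is the Chebyshev factor. For $\alpha_k\le2$ and $\kappa\rho_k\ge1$, it is the Chebyshev factor when $a+b\le0$ and the larger value $\Psi$ otherwise. With $\alpha_k\le2$ and any step-sizes, the Chebyshev factor is attainable exactly when $a+b\le0$.

The exact value of $\phi_2$ for $a+b>0$ remains open; Theorem 2 bounds it and determines it asymptotically as the interval shrinks to zero. Our analysis also assumes exact arithmetic. The sensitivity of the schedules to rounding and message errors, particularly when $\alpha_k>2$, deserves separate study.

## References

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems and Control Letters*, vol. 53, 2004.

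[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, 2011.

[3] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, "Fast consensus by the alternating direction multipliers method," *IEEE Trans. Signal Processing*, vol. 59, 2011.

[4] E. Ghadimi, A. Teixeira, M. G. Rabbat, and M. Johansson, "The ADMM algorithm for distributed averaging: Convergence rates and optimal parameter selection," in *Asilomar Conference on Signals, Systems and Computers*, 2014.

[5] A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, and M. Johansson, "The ADMM algorithm for distributed quadratic problems: Parameter selection and constraint preconditioning," *IEEE Trans. Signal Processing*, vol. 64, 2016. Preprint: "Optimal scaling of the ADMM algorithm for distributed quadratic programming," arXiv:1303.6680.

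[6] G. França and J. Bento, "Distributed optimization, averaging via ADMM, and network topology," arXiv:2009.02604, 2020.

[7] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Mathematics and Physics*, vol. 32, 1953.

[8] J.-W. Yi, L. Chai, and J. Zhang, "Average consensus by graph filtering: New approach, explicit convergence rate, and optimal design," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[9] E. Montijano, J. I. Montijano, and C. Sagüés, "Chebyshev polynomials in distributed consensus applications," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[10] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa, "Super-acceleration with cyclical step-sizes," in *AISTATS*, 2022.

[11] D. Zheng and S. Chen, "Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions," arXiv:2610.06150, 2026.

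[12] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. SIAM*, vol. 3, 1955.

[13] B. S. He, H. Yang, and S. L. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optimization Theory and Applications*, vol. 106, 2000.

[14] J. Lin, P. J. Goulart, and L. Furieri, "Learning over-relaxation policies for ADMM with convergence guarantees," arXiv:2604.26932, 2026.

[15] V. I. Lebedev and S. A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," *USSR Computational Mathematics and Mathematical Physics*, vol. 11, 1971.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[17] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.
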